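\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\fs}{f^*}
\newcommand{\fh}{\hat f}
\newcommand{\eh}{\hat\epsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Err}{\mathrm{Err}_n}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\hn}[1]{\|#1\|_{\cH_m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Learning Rate of Non-Sparse Multiple Kernel Learning\\
and Its Largest Gain over $\ell_1$-Regularization}
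\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By comparing upper bounds for Multiple Kernel Learning (MKL), Suzuki (2011) argued that
$\ell_1$-regularization is best when the candidate kernels are equally complex, and that a dense
regularizer can gain a power of the number $M$ of kernels when they are not.
We show that the true gain can be a power of the sample size $n$, and we find the largest possible power.
Let the $m$-th kernel have eigenvalues of order $\ell^{-1/s_m}$, where $s_1\ge\dots\ge s_M$.
Over all fixed targets and all monotone mixed norms, the largest improvement on the rate exponent of
optimally tuned $\ell_1$-MKL is exactly
\[
\frac{1}{1+\max\{s_M,\,s_{M-1}/2\}}-\frac{1}{1+s_1}.
\]
This vanishes if and only if the complexities are homogeneous, and with three kernels it can be
arbitrarily close to $1/2$. For permutation invariant norms the same formula holds with $s_1$ in place
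of $s_{M-1}$, and $\ell_\infty$-MKL attains it. Strictly monotone norms, such as the elasticnet and $\ell_p$ with
$p<\infty$, gain at most a factor bounded in $n$. These results follow from matching upper and lower
bounds on the optimally tuned error, valid under random design for every monotone norm and every
individual target.
\end{abstract}

\section{Introduction}

Multiple Kernel Learning \citep{Lanckriet04} fits a sum $f_1+\dots+f_M$ whose terms come from given
reproducing kernel Hilbert spaces (RKHSs). In its original form it penalizes the $\ell_1$-norm of the
vector of RKHS norms \citep{Bach04}. Denser alternatives include $\ell_p$-MKL \citep{Kloft11},
elasticnet-MKL \citep{Tomioka10} and Variable Sparsity Kernel Learning \citep[VSKL;][]{Aflalo11}, and they
often predict better in experiments.

\citet{Suzuki11} proposed an explanation in terms of the complexities $s_m\in(0,1)$ of the RKHSs. That
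paper bounds the error for an arbitrary mixed norm $\psi$. If all $s_m$ are equal (the
\emph{homogeneous} setting), the bound is smallest for $\ell_1$. If one RKHS has complexity $s$ and the
others are much simpler (an \emph{inhomogeneous} setting), the bound for $\ell_\infty$ can be smaller than that for
$\ell_1$ by the factor $M^{2s/(1+s)}$. Both conclusions compare upper bounds, so neither shows that one
estimator is more accurate than another. The bounds also see the target only through the norms of its
components. As all norms on $\R^M$ are equivalent, they have the same order in $n$ for every $\psi$.
The goal of this paper is to find out how much a mixed norm can really gain over $\ell_1$.

The lower bounds known for MKL concern classes of functions. Minimax rates for sparse and approximately
sparse additive models were obtained by \citet{Raskutti12}, \citet{SuzukiSugiyama13} and \citet{Yuan16},
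and for isotropic balls in the homogeneous setting by \citet{Suzuki11}. \citet{KloftBlanchard12} bounded the
local Rademacher complexity of $\ell_p$-balls from both sides. Such results cannot rank two regularizers on
one target. \citet{SuzukiSugiyama13} also studied how the smoothness of the target affects the choice of
regularizer, again through upper bounds. \citet{GeerMuro15} treated two components of different smoothness,
giving each its own tuning parameter.

Bounds for a particular estimator at a particular target are known in neighboring problems.
\citet{Chatterjee14} expressed the error of constrained least squares in the Gaussian sequence model
through localized Gaussian widths. \citet{Wei20} evaluated these widths for one ellipsoid of given radius,
and found that the rate improves from $n^{-1/(1+s)}$ at its center to $n^{-2/(2+s)}$ at extremal points.
This single-kernel effect is one ingredient of our examples. \citet{Bellec18} bounded the in-sample error of
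norm-penalized estimators from below, allowing data-driven tuning. \citet{Li23,Li24} proved lower
bounds for ridge regression and for interpolation with one fixed kernel.

In this paper, we first determine up to constants the optimally tuned $L_2$ error of $\psi$-norm MKL for
every monotone norm and every target (Theorem~\ref{th:main}). The lower bound covers the whole
regularization path, including its interpolating end. In homogeneous settings we deduce that no norm,
even one chosen after seeing the data, beats $\ell_1$ on a fixed target by more than a factor bounded in $n$
(Theorem~\ref{th:hom}). In every inhomogeneous setting we construct a fixed target on which $\ell_\infty$
beats $\ell_1$ by a power of $n$ (Theorem~\ref{th:sep}). For instance, with two univariate Sobolev kernels of
orders one and two, $\ell_\infty$-MKL can have error $O(n^{-4/5})$ while $\ell_1$-MKL has error at least of
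order $n^{-2/3}/\log^2n$ under any tuning. Finally we identify a rate-optimal norm for each target and prove that
our examples give the largest possible power (Theorems~\ref{th:opt} and~\ref{th:gain}).

The mechanism is the following. Every MKL solution is a ridge regression with one ridge parameter per
kernel. A strictly monotone norm keeps the parameters of the active kernels within constant factors of each
other. This costs nothing in rate when the complexities agree. However, a complex kernel carrying a smooth
component needs a large ridge, and a simple kernel carrying a barely regular component needs a small one.
A norm such as $\ell_\infty$, which is locally constant in some coordinates, can supply both with a single
tuning parameter.

\section{Preliminary}

This section defines the estimators and lists our assumptions.

\subsection{Problem Formulation}

We observe $y_i=\fs(x_i)+\epsilon_i$ for $i=1,\dots,n$, where the $x_i$ are i.i.d.\ with law $\Pi$. Let
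$\cH_1,\dots,\cH_M$ be RKHSs with measurable kernels $k_1,\dots,k_M$, and let $\cH^\oplus$ be their direct sum. We
use the letter $f$ both for $(f_m)_m\in\cH^\oplus$ and for the function $\sum_mf_m$. We write $\|\cdot\|$ for the
$L_2(\Pi)$ norm, $\|f\|_\oplus^2=\sum_m\|f_m\|^2$, and $\ip{\cdot}{\cdot}_n$, $\|\cdot\|_n$ for the empirical inner
product and norm.

Throughout, $\psi$ is a \emph{monotone} norm on $\R^M$: $\psi(b)\le\psi(b')$ whenever $|b_m|\le|b_m'|$ for all
$m$. Its dual is $\psi^*$, and $\psi(f)$ means $\psi((\hn{f_m})_m)$. Following \citet{Suzuki11}, $\psi$-norm MKL has
a constrained and a penalized form:
\begin{align}
&\text{minimize } \|y-f\|_n^2 \text{ subject to } \psi(f)\le R, \label{eq:con}\\
&\text{minimize } \|y-f\|_n^2+\lambda\,\psi(f)^2. \label{eq:pen}
\end{align}
If there are several minimizers, we take the one with the least $\sum_m\hn{f_m}^2$. Let $\fh_R$ be the solution
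of \eqref{eq:con}. Our object is the optimally tuned error
\[
\Err(\psi):=\inf_{R\ge0}\|\fh_R-\fs\|^2 .
\]
The infimum is taken after the sample is drawn, so a lower bound on $\Err(\psi)$ applies to every tuning
rule. For $\lambda>0$, all minimizers of \eqref{eq:pen} share their fitted values, hence also the value
$R=\psi(f)$, and they are exactly the minimizers of \eqref{eq:con} for this $R$. Our lower bounds therefore cover
\eqref{eq:pen}. The last part of Theorem~\ref{th:main} transfers the upper bounds.

We call $\psi$ \emph{strictly monotone} if $\psi(b)<\psi(b')$ whenever $0\le b\le b'$ and $b\ne b'$, and
\emph{symmetric} if it is invariant under permutations of the coordinates.

\paragraph{Example 1: $\ell_p$-MKL.} The $\ell_p$-norm is symmetric. It is strictly monotone for $p<\infty$, but not
for $p=\infty$ when $M\ge2$.

\paragraph{Example 2: Elasticnet-MKL.} A convex combination of the $\ell_1$- and $\ell_2$-norms is symmetric and
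strictly monotone.

\paragraph{Example 3: VSKL.} Here the kernels are grouped, and one norm is applied within groups and another
between them. We will use the instance
\begin{equation}\label{eq:vskl}
\psi_{\rm V}(b)=\sum_{m\le M-2}|b_m|+\max\{|b_{M-1}|,|b_M|\}.
\end{equation}

\subsection{Notations and Assumptions}

\begin{Assumption}[Realizable Assumption]
The target $\fs$ lies in $\cH^\oplus$. The $\epsilon_i$ are i.i.d., independent of the inputs, centered and
sub-Gaussian, with variance $\sigma^2>0$.
\end{Assumption}

\begin{Assumption}[Strong Spectral Assumption]\label{as:spec}
Each $\cH_m$ is separable and its inclusion in $L_2(\Pi)$ is injective. The eigenvalues
$\mu_{m,1}\ge\mu_{m,2}\ge\cdots$ of the integral operator of $k_m$ satisfy
\[
c_1\ell^{-1/s_m}\le\mu_{m,\ell}\le c_2\ell^{-1/s_m}\qquad(\ell\ge1),
\]
where $c_1>0$ and $s_m\in[s_-,s_+]\subset(0,1)$. We order the kernels so that $s_1\ge\dots\ge s_M$.
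\end{Assumption}

\begin{Assumption}[Incoherence Assumption]\label{as:inc}
For some $\kappa\in(0,1]$, we have $\kappa\|f\|_\oplus^2\le\|f\|^2\le\kappa^{-1}\|f\|_\oplus^2$ for all
$f\in\cH^\oplus$.
\end{Assumption}

\begin{Assumption}[Embedded Assumption]\label{as:emb}
For all $m$ and $g\in\cH_m$, we have $\|g\|_\infty\le c_3\|g\|^{1-s_m}\hn{g}^{s_m}$.
\end{Assumption}

These assumptions are in force throughout. They are the conditions of \citet{Suzuki11},%
\footnote{Assumption~\ref{as:emb} has the form used in the proofs of that paper. In the statement of its
condition (A5) the two exponents are interchanged.}
with independent nondegenerate noise and a two-sided spectral condition, as in its minimax lower bound.
The second inequality in Assumption~\ref{as:inc} is automatic if $\kappa\le1/M$, so it matters only for
uniformity in $M$. For any $s_1,\dots,s_M$, Assumptions~\ref{as:spec}--\ref{as:emb} hold with $\kappa=1$ for the
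uniform law on $[0,1]^M$ and the Sobolev kernels
$k_m(x,x')=2\sum_{\ell\ge1}\ell^{-1/s_m}\cos(\pi\ell x^{(m)})\cos(\pi\ell x'^{(m)})$.

The letters $c,C,C',C_0,C_1,\dots$ denote positive \emph{structural} constants. These depend only on the noise law and on
$c_1,c_2,c_3,s_\pm,\kappa$, and not on $n$, $M$, $\psi$ or $\fs$. The letter $K$ denotes a constant that may depend
on the whole problem but not on $n$. The values of $c$, $C$ and $K$ may change from line to line.

Let $\varphi_{m,\ell}\in\cH_m$ be the $L_2(\Pi)$-orthonormal eigenfunctions. If $g=\sum_\ell g_\ell\varphi_{m,\ell}$,
then $\|g\|^2=\sum_\ell g_\ell^2$ and $\hn{g}^2=\sum_\ell g_\ell^2/\mu_{m,\ell}$. We put $a_m=\hn{\fs_m}$ and call
$a=(a_m)_m$ the \emph{profile} of the target. The unit vectors of $\R^M$ are $\be_1,\dots,\be_M$.

\section{Exact Convergence Rate of $\psi$-norm MKL}

The target enters the rate through the least norm needed to approximate it. For $r\ge0$, let
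\begin{align*}
N_m(r)&:=\min\{\hn{g}: g\in\cH_m,\ \|g-\fs_m\|\le r\},\\
N_\psi(r)&:=\min\{\psi(g):\|g-\fs\|_\oplus\le r\}
=\min\Big\{\psi\big((N_m(r_m))_m\big):\sum_m r_m^2\le r^2\Big\}.
\end{align*}
These functions are convex, nonincreasing and continuous (at $0$ by Fatou's lemma), and $N_m(0)=a_m$.
Call a family of nonnegative pairs $(r_m,z_m)_{m=1}^M$ \emph{admissible at $r$} if
\begin{equation}\label{eq:adm}
\sum_mr_m^2\le4r^2\qquad\text{and}\qquad
\psi\Big(\big(\sqrt{N_m(r_m)^2+z_m^2}\,\big)_m\Big)\le N_\psi(r).
\end{equation}
Thus the budget is just large enough for accuracy $r$, and $z_m$ is the norm left over for fitting noise in
$\cH_m$ when only accuracy $2r$ is required. We price this leftover by the single-kernel rate on a ball of
radius $z_m$:
\[
v_m(z):=\frac{(nz^2)^{\frac{s_m}{1+s_m}}}{n},\qquad
V_n(r):=\max\Big\{\sum_{m=1}^Mv_m(z_m):(r_m,z_m)_m\text{ is admissible at }r\Big\}.
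\]
Each $v_m$ is concave and increasing, with $v_m(0)=0$.

\begin{Theorem}\label{th:main}
There are structural constants $C_0,C_1\ge1$ with the following property. Let $n\ge C_0$, let
$\fs\in\cH^\oplus$, and put
\[
\delta_-=C_0(1+\|a\|_2^2)\frac{M\log n}{n},\qquad \delta_+=\frac1{C_0M\log n}.
\]
With probability at least $1-1/n$, the following hold simultaneously for all monotone norms $\psi$ and all
$\delta\in[\delta_-,\delta_+]$.
\begin{enumerate}
\item[(i)] If $V_n(\sqrt\delta)\le\delta$, then $\|\fh_R-\fs\|^2\le C_1\delta$ whenever
$N_\psi(\frac54\sqrt\delta)\le R\le N_\psi(\sqrt\delta)$.
\item[(ii)] If $\|\fh_R-\fs\|^2\le\delta$ for some $R\ge0$, then $V_n(r)\le r^2$ whenever $r^2\ge C_1\delta$.
If moreover $R>0$, then $\fh_R$ solves \eqref{eq:pen} for some $\lambda>0$.
\end{enumerate}
\end{Theorem}

Appendices~\ref{app:main} and~\ref{app:prob} contain the proof. To read the theorem as a rate, let
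$\delta_n=\inf\{\delta\ge\delta_-:V_n(\sqrt\delta)\le\delta\}$. If $\delta_n<\delta_+$, then on the same event
\[
\delta_n/C_1\le\max\{\Err(\psi),\delta_-\}\le C_1\delta_n .
\]
The rest of the paper evaluates this deterministic quantity.

\subsection{Worst Case for a Given Profile}

We first ask how far a bound can be improved if, like that of \citet{Suzuki11}, it depends on the target only
through its profile. Let
\[
W_n(x):=\max\Big\{\sum_mv_m(z_m):z\ge0,\ \psi(z)\le x\Big\}.
\]

\begin{Theorem}\label{th:profile}
Fix the kernels, a monotone norm $\psi$ and a profile $a\ne0$, and let $n$ be sufficiently large. Every target with
profile $a$ satisfies $\Err(\psi)\le CW_n(\psi(a))$ with probability at least $1-1/n$. Some target with profile $a$
satisfies $\Err(\psi)\ge cW_n(\psi(a))$ with probability at least $1-1/n$. The constants $c$ and $C$ are structural.
\end{Theorem}

See Appendix~\ref{app:profile} for the proof. For $\psi$-norm MKL, then, each profile is as hard as the whole
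$\psi$-ball of radius $\psi(a)$. The quantity $W_n(\psi(a))$ has order $n^{-1/(1+s_1)}$ for every norm, so differences in the
power of $n$ can only be seen on individual targets.

\subsection{Rate Exponent of a Fixed Target}

By a \emph{fixed problem} we mean that $M$, the kernels, $\Pi$, the noise law and $\fs\ne0$ do not depend on $n$.
The \emph{rate exponent} of $\psi$ on such a problem is
\[
\gamma(\psi):=\sup\big\{\gamma<1: P\big(\Err(\psi)\le n^{-\gamma}\big)\to1\big\}.
\]
Let $Z_j(r)$ be the largest $z_j$ among the families admissible at $r$. It does not depend on $n$, and it is at most
$\psi(a)/\psi(\be_j)$. For a bounded function $F\ge0$, put
$\ord F:=\sup\{\zeta\ge0:F(r)=O(r^\zeta)\text{ as }r\to0\}$.

\begin{Lemma}\label{lem:exp}
For every fixed problem and every monotone norm,
\[
\gamma(\psi)=\frac1{1+s_\psi},\qquad\text{where}\quad s_\psi:=\max_j\,s_j(1-\ord Z_j)>0.
\]
\end{Lemma}

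This lemma, and all later statements on fixed problems, are proved in Appendix~\ref{app:fixed}.

\subsection{Rates of Some Examples}

Let $\cA=\{m:a_m>0\}$ and $\cI=\{m:a_m=0\}$. Let $S_\cA$ and $S_\cI$ be the largest $s_m$ over these sets, an empty
maximum being $0$. For $m\in\cA$, define the smoothness of $\fs_m$ by the usual source condition:
\[
\beta_m:=\sup\Big\{t\in[1,2]:\sum_\ell(\fs_{m,\ell})^2\mu_{m,\ell}^{-t}<\infty\Big\},\qquad
\beta:=\min_{m\in\cA}\beta_m,
\]
where $\fs_{m,\ell}$ are the coefficients of $\fs_m$.

\begin{Corollary}\label{cor:lp}
On a fixed problem, every monotone norm satisfies $s_\psi\ge\max_{m\in\cA}s_m/\beta_m$. With
$T=\{m:a_m=\|a\|_\infty\}$, we have
\begin{align*}
s_{\ell_p}&=\max\Big\{\frac{S_\cA}{\beta},\ S_\cI\Big(1-\frac2p\Big(1-\frac1\beta\Big)\Big)\Big\}
\qquad(1\le p<\infty),\\
s_{\ell_\infty}&=\max\Big\{\max_{m\in T}\frac{s_m}{\beta_m},\ \max_{m\notin T}s_m\Big\}.
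\end{align*}
\end{Corollary}

For finite $p$, the largest active complexity is paired with the smallest smoothness, even if they belong to different
kernels. For $p=\infty$, each kernel in $T$ is paired with the smoothness of its own component.

\section{Analysis on Homogeneous Settings}

In this section $s_m=s$ for all $m$. The optimality of $\ell_1$, which \citet[Section~4.4]{Suzuki11} observed
for upper bounds, then holds for the actual errors.

\begin{Theorem}\label{th:hom}
For every fixed problem with homogeneous complexities there is a constant $K$ such that, with probability
tending to one,
\[
\Err(\ell_1)\le K\inf_\psi\Err(\psi).
\]
The infimum is over all monotone norms, so the competitor may depend on $n$, on the target and on the sample.
\end{Theorem}

\paragraph{Comparison with Existing Bounds.}
Let $q=2s/(1+s)$ and $\mathbf 1=(1,\dots,1)$. Jensen's inequality and the bound $\sum_mz_m\le\psi^*(\mathbf 1)\psi(z)$
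give
\[
W_n(\psi(a))\le M^{1-q}n^{-\frac1{1+s}}\big(\psi^*(\mathbf 1)\psi(a)\big)^q .
\]
The right side is the leading term in \citet[Section~4.1]{Suzuki11}. If $\psi$ is isotropic in the sense of that
paper, that is, $\psi(\mathbf 1)\psi^*(\mathbf 1)\le\bar cM$, then taking $z$ proportional to $\mathbf 1$ reverses the
inequality up to the factor $\bar c^{\,q}$. That paper proves this term to be minimax over a $\psi$-ball.
By Theorem~\ref{th:profile}, it cannot be improved for $\psi$-norm MKL on any single profile, not even for
$\psi=\ell_1$ and $a=\be_1$.

\section{Analysis on Inhomogeneous Settings}

We now let $M\ge2$ and allow arbitrary complexities.

\subsection{Strictly Monotone Norms}

The dense regularizers most used in practice still cannot improve the rate.

\begin{Theorem}\label{th:strict}
For every fixed problem and every fixed strictly monotone norm $\psi$, there is a constant $K$ such that
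$\Err(\ell_1)\le K\,\Err(\psi)$ with probability tending to one.
\end{Theorem}

\subsection{Separation by a Power of the Sample Size}

Let $f_m^\sharp=\sqrt{\mu_{m,1}}\,\varphi_{m,1}$, a very smooth element of $\cH_m$ of norm one. Let $f^\flat\in\cH_M$ be any
nonzero multiple of
\[
\sum_{\ell\ge1}\frac{\sqrt{\mu_{M,\ell}}}{\sqrt\ell\,\log(\ell+1)}\,\varphi_{M,\ell}
\]
of norm at most one. This function only just belongs to the simplest RKHS. Put
\[
s_{\rm sym}:=\max\{s_M,s_1/2\},\qquad s_{\rm all}:=\max\{s_M,s_{M-1}/2\}.
\]
Both numbers are smaller than $s_1$ exactly when the complexities are inhomogeneous.

\begin{Theorem}\label{th:sep}
For some constant $K$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $\fs=(f_1^\sharp,\dots,f_{M-1}^\sharp,f^\flat)$, then $\Err(\ell_\infty)\le Kn^{-1/(1+s_{\rm sym})}$.
\item[(ii)] If $\fs=(0,\dots,0,f_{M-1}^\sharp,f^\flat)$, then the norm \eqref{eq:vskl} satisfies
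$\Err(\psi_{\rm V})\le Kn^{-1/(1+s_{\rm all})}$.
\item[(iii)] For both targets, $\Err(\ell_1)\ge n^{-1/(1+s_1)}/(K\log^2n)$.
\end{enumerate}
\end{Theorem}

By Theorem~\ref{th:strict}, the lower bound extends to the elasticnet and to every $\ell_p$ with $p<\infty$. For the
target in (ii) with $M\ge3$, Corollary~\ref{cor:lp} shows that $\ell_\infty$ also has exponent $1/(1+s_1)$. If $M=3$,
$s_1$ is near $1$ and $s_2,s_3$ are near $0$, then every $\ell_p$-MKL has a rate near $n^{-1/2}$, while VSKL has a
rate near $n^{-1}$.

The separation does not need infinitely precise tuning. On a fixed problem, convexity of $N_\psi$ shows that the
interval of good radii in Theorem~\ref{th:main}(i) has length at least $\sqrt\delta/K$. For large $n$, a grid of mesh
$1/n$ therefore contains a good radius.

\subsection{Optimal Regularization Strategy and the Largest Gain}

A best norm for a given target is dense on its support and sparse off it.

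\begin{Theorem}\label{th:opt}
On every fixed problem, the rate exponent is maximized over all monotone norms by
\[
\psi_a(b):=\max_{m\in\cA}\frac{|b_m|}{a_m}+\sum_{m\in\cI}|b_m| .
\]
\end{Theorem}

This norm depends on the profile, but not on the complexities or on the smoothness of the target. The next theorem says
that no target and no norm give a larger separation than Theorem~\ref{th:sep}.

\begin{Theorem}\label{th:gain}
Fix $M\ge2$ kernels. Then
\begin{align*}
\max_{\fs\ne0}\ \max_{\psi\text{ monotone}}\ \big(\gamma(\psi)-\gamma(\ell_1)\big)
&=\frac1{1+s_{\rm all}}-\frac1{1+s_1},\\
\max_{\fs\ne0}\ \max_{\psi\text{ symmetric}}\ \big(\gamma(\psi)-\gamma(\ell_1)\big)
&=\frac1{1+s_{\rm sym}}-\frac1{1+s_1}.
\end{align*}
In particular, $\ell_1$-MKL has the best rate exponent on every target if and only if $s_1=\dots=s_M$.
\end{Theorem}

Over all complexities, the supremum of the first expression is $1/6$ for $M=2$ and $1/2$ for $M\ge3$. The supremum
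of the second is $1/6$ for every $M\ge2$.

\paragraph{Comparison with Existing Bounds.}
Suppose that exactly $J$ kernels have the largest complexity, and let $q=2s_1/(1+s_1)$. For $\psi=\ell_p$,
\[
W_n(\|a\|_p)=(1+o(1))\,J^{1-q/p}\,\|a\|_p^q\,n^{-\frac1{1+s_1}}\qquad(n\to\infty).
\]
For $J=1$ and $a=\mathbf 1$, the cases $p=1$ and $p=\infty$ are the two upper bounds of
\citet[Section~5]{Suzuki11}. By Theorem~\ref{th:profile}, both are attained, so the factor $M^{2s/(1+s)}$ found
there is the true order of the ratio of the two worst cases. On a common target the ratio can be much larger.

\begin{Corollary}\label{cor:both}
Let $s_1=s$ and $s_m<s/2$ for $m\ge2$. For all sufficiently large $n$ there is a target with profile $\mathbf 1$
such that, with probability at least $1-1/n$,
\[
\Err(\ell_1)\ge c\,M^{\frac{2s}{1+s}}n^{-\frac1{1+s}}\qquad\text{and}\qquad
\Err(\ell_\infty)\le C\,n^{-\frac2{2+s}} .
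\]
Hence $\Err(\ell_1)\ge c\,M^{\frac{2s}{1+s}}\,n^{\frac{s}{(1+s)(2+s)}}\,\Err(\ell_\infty)$.
\end{Corollary}

We prove this in Appendix~\ref{app:profile}.

\section{Conclusion and Future Work}

We have determined the optimally tuned error of MKL for every monotone mixed norm and every target. The result confirms
that inhomogeneous complexities are what allows a non-sparse regularizer to beat $\ell_1$ in rate. The advantage can be a
power of $n$, whose largest value is given by Theorem~\ref{th:gain}, and it requires a norm that is not strictly
monotone.

Two questions remain. First, our lower bounds use polynomial eigenvalue decay. They do not cover Gaussian kernels of
different widths, which appear in the experiments of \citet{Suzuki11}. Second, the norm of Theorem~\ref{th:opt} depends on
the unknown profile. It would be useful to match its rate by an efficient data-driven method when $M$ is large.

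\appendix

\section{Basic Propositions}

We use three known results. Below, $|\cdot|$ is the Euclidean norm and $\epsilon=(\epsilon_1,\dots,\epsilon_n)$.

\begin{Proposition}[{\citealp[Lemma~1 and the remark after it]{Oliveira10}}]\label{pr:cov}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors in a separable Hilbert space, with squared norm at most $B$ and
$\|\E\,Y_1\otimes Y_1\|_{\rm op}\le1$. For $0<t\le1$,
\[
P\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\E\,Y_1\otimes Y_1\Big\|_{\rm op}\ge t\Big)\le4n^2e^{-nt^2/(24B)} .
\]
\end{Proposition}

\begin{Proposition}[{\citealp[Theorem~2.1 and Corollary~2.4]{RV13}}]\label{pr:hw}
For a fixed matrix $A\neq0$, a fixed vector $w$ and $t\ge0$,
\[
P\big(\big||A\epsilon|-\sigma\|A\|_{\rm HS}\big|>t\big)\le2e^{-ct^2/\|A\|_{\rm op}^2},\qquad
P\big(|A\epsilon-w|<\tfrac\sigma2\|A\|_{\rm HS}\big)\le2e^{-c\|A\|_{\rm HS}^2/\|A\|_{\rm op}^2}.
\]
\end{Proposition}

\begin{Proposition}[{\citealp{Warren68}; \citealp[Corollary~2.1]{GJ95}}]\label{pr:warren}
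A list of $N\ge M$ real polynomials of degree at most $d\ge1$ in $M$ variables realizes at most $(8edN/M)^M$ sign
vectors in $\{-1,0,1\}^N$.
\end{Proposition}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $h_m(r)$ be the minimizer defining $N_m(r)$. It is the point of least norm in a closed convex set, so
\begin{equation}\label{eq:proj}
\hn{g-h_m(r)}^2\le\hn{g}^2-N_m(r)^2\qquad\text{whenever }\|g-\fs_m\|\le r .
\end{equation}
For $\nu\in(0,\infty)^M$, put $\|f\|_\nu^2=\sum_m(\|f_m\|^2+\nu_m\hn{f_m}^2)$. Set
\[
\Lambda=M\log n,\qquad D_0=c_0n/\Lambda,\qquad\rho_m=D_0^{-1/s_m},\qquad\eta=1/(c_0C_0),
\]
where the small structural constant $c_0$ is fixed in Appendix~\ref{app:prob}. No constant $c$ or $C$ below depends on
$C_0$. We choose $C_0$ last, so $\eta$ is as small as we need. We may assume $\delta_-\le\delta_+$, which gives
$M\le n$ and $D_0\ge1$. Since $\rho_m\le1/D_0$, every $\delta\in[\delta_-,\delta_+]$ satisfies
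\begin{equation}\label{eq:range}
C_0\Lambda\le n\delta\le\eta D_0,\qquad\sum_m\rho_ma_m^2\le\eta\delta .
\end{equation}

For kernel weights $\theta\in[0,\infty)^M$, let $f^\theta$ minimize $\|y-f\|_n^2+\sum_m\hn{f_m}^2/\theta_m$, where
$f_m=0$ if $\theta_m=0$. With $\mathbf K_m=(k_m(x_i,x_j)/n)_{i,j}$, we have
\begin{equation}\label{eq:ridge}
f^\theta_m=\frac{\theta_m}n\sum_i\eh_i\,k_m(x_i,\cdot),\qquad
\eh=\big(y_i-f^\theta(x_i)\big)_i=\Big(I+\sum_m\theta_m\mathbf K_m\Big)^{-1}y .
\end{equation}

We work on the intersection of five events.
\begin{itemize}
\item[$\sE_1$:] For all $f\in\cH^\oplus$, $\big|\|f\|_n^2-\|f\|^2\big|\le\frac\kappa2\|f\|_\rho^2$.
\item[$\sE_2$:] For all $d\in[1,D_0]^M$ and $g\in\cH^\oplus$, with $\nu_m=d_m^{-1/s_m}$,
$\ip{\epsilon}{g}_n^2\le\frac Cn(\Lambda+\sum_md_m)\|g\|_\nu^2$.
\item[$\sE_3$:] For all $h=(h_m(j_m/\sqrt n))_m$ with $j_m\in\{0,\dots,n\}$,
$\ip{\epsilon}{h-\fs}_n^2\le\frac{C\Lambda}n\|h-\fs\|_\rho^2$.
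\item[$\sE_4$:] For all $m$ and all integers $D\ge C\log n$ with $\mu_{m,D}\ge2\rho_m$,
$\sum_{\ell\le D}\ip{\epsilon}{\varphi_{m,\ell}}_n^2\ge cD/n$.
\item[$\sE_5$:] For all $\theta\in[0,\infty)^M$,
$\min\{\sum_m\theta_m^{s_m},D_0\}\le C(n\|f^\theta-\fs\|^2+\Lambda)$.
\end{itemize}
None of them involves $\psi$ or $\delta$. By Lemmas~\ref{lem:events} and~\ref{lem:weights} below, their intersection has
probability at least $1-1/n$. On $\sE_1$, Assumption~\ref{as:inc} gives
\begin{equation}\label{eq:norms}
\|f\|_n^2\le C\|f\|_\rho^2,\qquad\|f\|_\oplus^2\le\frac2\kappa\|f\|_n^2+\sum_m\rho_m\hn{f_m}^2 .
\end{equation}

\subsection{Proof of Part (i)}

Let $r=\sqrt\delta$, and assume $V_n(r)\le\delta$.

\medskip\noindent\emph{Step 1.} We claim that every $f$ with $\psi(f)\le N_\psi(r)$ and $\|f-\fs\|_\oplus\le3r/2$ satisfies
\begin{equation}\label{eq:claim}
|\ip{\epsilon}{f-\fs}_n|\le C\delta,\qquad\sum_m\rho_m\hn{f_m-\fs_m}^2\le6\eta\delta .
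\end{equation}
Let $r_m$ be $\|f_m-\fs_m\|$ rounded up to a multiple of $n^{-1/2}$. By \eqref{eq:range},
$(\sum_mr_m^2)^{1/2}\le3r/2+\sqrt{M/n}\le2r\le1$. Put $h_m=h_m(r_m)$ and $z_m^2=\hn{f_m}^2-N_m(r_m)^2$. The family
$(r_m,z_m)_m$ is admissible at $r$, so $\sum_mv_m(z_m)\le\delta$. By \eqref{eq:proj},
\[
\hn{f_m-h_m}\le z_m,\qquad\hn{\fs_m-h_m}\le a_m .
\]
Let $d_m=\max\{1,nv_m(z_m)\}$ and $\nu_m=d_m^{-1/s_m}$. Then $\sum_md_m\le2n\delta$ and $\nu_mz_m^2\le d_m/n$. Also
$d_m\le\eta D_0$, so $\rho_m\le\eta\nu_m$. Hence $\|f-h\|_\nu^2\le C\delta$ and $\|h-\fs\|_\rho^2\le5\delta$. Applying
$\sE_2$ to $f-h$ and $\sE_3$ to $h$ gives the first part of \eqref{eq:claim}. The sum in the second part is at most
$2\sum_m\rho_m(z_m^2+a_m^2)\le6\eta\delta$.

\medskip\noindent\emph{Step 2.} We localize by convexity, as in \citet{Geer02}. Since $R\ge N_\psi(5r/4)$, there is a
feasible $g$ with $\|g-\fs\|_\oplus\le5r/4$. If $\|\fh_R-g\|_\oplus\le r/4$, we are done. Otherwise choose $\xi\in(0,1)$
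such that $u=\xi(\fh_R-g)$ has $\|u\|_\oplus=r/4$. Since $R\le N_\psi(r)$, Step~1 applies to both $g$ and $g+u$. Together
with \eqref{eq:norms}, it gives
\[
|\ip{\epsilon}{u}_n|\le C\delta,\qquad\|g-\fs\|_n^2\le C\delta,\qquad\sum_m\rho_m\hn{u_m}^2\le24\eta\delta\le\delta/32 .
\]
The optimality of $\fh_R$ gives $\|\fh_R-g\|_n^2\le\ip{y-g}{\fh_R-g}_n$. Thus
$\|u\|_n^2\le\xi(C\delta+C\sqrt\delta\,\|u\|_n)$, and so $\|u\|_n^2\le C\xi\delta$. The second inequality in
\eqref{eq:norms} now gives $\delta/16\le C\xi\delta+\delta/32$. Therefore $\xi\ge c$ and
$\|\fh_R-g\|_\oplus\le Cr$. Assumption~\ref{as:inc} completes the proof. \qed

\subsection{Proof of Part (ii)}

Write $\fh=\fh_R$ and $\Delta=\fh-\fs$, so that $\|\Delta\|_\oplus^2\le\delta/\kappa$. Let $\eh_i=y_i-\fh(x_i)$, and put
\[
u_m=\frac1n\sum_i\eh_i\,k_m(x_i,\cdot),\qquad t_m=\hn{u_m},\qquad b_m=\hn{\fh_m},\qquad
\eh_{m,\ell}=\ip{\eh}{\varphi_{m,\ell}}_n .
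\]
For $g\in\cH_m$ we have $\ip{u_m}{g}_{\cH_m}=\ip{\eh}{g}_n$. So $u_m$ has coefficients $\mu_{m,\ell}\eh_{m,\ell}$, and
$t_m^2=\sum_\ell\mu_{m,\ell}\eh_{m,\ell}^2$.

\medskip\noindent\emph{Step 1: the kernel weights are small.} We show that there is $\theta\in[0,\infty)^M$ with
\begin{equation}\label{eq:theta}
\fh_m=\theta_mu_m\quad(1\le m\le M),\qquad\sum_m\theta_m^{s_m}\le Cn\delta .
\end{equation}
For $\tau>0$, let $\tilde f$ minimize $\|y-f\|_n^2+\tau\sum_m\hn{f_m}^2$ subject to $\psi(f)\le R$, and define $\tilde u_m$
from its residuals as above. Then $\tilde f$ maximizes $g\mapsto\sum_m\ip{\tilde u_m-\tau\tilde f_m}{g_m}_{\cH_m}$ over the
feasible set. Replacing $\tilde f_m$ by any element of the same norm preserves feasibility. So if $\tilde f_m\ne0$, then
$\tilde u_m-\tau\tilde f_m$ is a nonnegative multiple of $\tilde f_m$. In all cases $\tilde f_m=\tilde\theta_m\tilde u_m$ for
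a finite $\tilde\theta_m\ge0$, which by \eqref{eq:ridge} means $\tilde f=f^{\tilde\theta}$.

As $\tau\to0$, $\tilde f$ converges in $\cH^\oplus$ to the least-norm solution $\fh$ of \eqref{eq:con}. For small $\tau$, the
event $\sE_5$ and \eqref{eq:range} therefore give $\min\{\sum_m\tilde\theta_m^{s_m},D_0\}\le Cn\delta<D_0$. So $\tilde\theta$
stays bounded. Since $f^\theta$ is continuous in $\theta$, any limit point satisfies \eqref{eq:theta}.

\medskip\noindent\emph{Step 2: the empirical error is small.} Let $d_m=\max\{1,\theta_m^{s_m}\}\le C\eta D_0$ and
$\nu_m=d_m^{-1/s_m}$. Then $\rho_m\le\nu_m$, $\nu_m\theta_m\le1$ and $\rho_m\theta_m\le C\eta$. Define
\[
q_m^2:=\sup_{0\neq g\in\cH_m}\frac{\ip{\eh}{g}_n^2}{\|g\|^2+\nu_m\hn{g}^2}
=\sum_\ell\frac{\mu_{m,\ell}}{\mu_{m,\ell}+\nu_m}\,\eh_{m,\ell}^2 .
\]
Then $\sum_mq_m^2=\sup_{\|g\|_\nu\le1}\ip{\epsilon-\Delta}{g}_n^2\le C(\delta+\|\Delta\|_n^2)$ by $\sE_2$ and \eqref{eq:norms}.
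Split the expansion of $\Delta_m$ according to whether $\mu_{m,\ell}\ge\rho_m$. This gives
\[
\rho_m\hn{\Delta_m}^2
\le\|\Delta_m\|^2+2\rho_ma_m^2+2\rho_m\theta_m^2\sum_{\ell:\,\mu_{m,\ell}<\rho_m}\mu_{m,\ell}\eh_{m,\ell}^2
\le\|\Delta_m\|^2+2\rho_ma_m^2+4\rho_m\theta_mq_m^2,
\]
because the sum over $\ell$ is at most $2\nu_mq_m^2$. Hence
$\|\Delta\|_n^2\le C\|\Delta\|_\rho^2\le C\delta+C\eta\|\Delta\|_n^2$. For small $\eta$ we obtain
\begin{equation}\label{eq:q}
\|\Delta\|_n^2\le C\delta,\qquad\sum_mq_m^2\le C\delta .
\end{equation}

\medskip\noindent\emph{Step 3: every kernel sees a large residual.} This step is a kernel-by-kernel version of the noise
barrier of \citet{Bellec18}. Let $p_m^2=\sum_{\ell:\,\mu_{m,\ell}\ge\rho_m}\ip{\Delta}{\varphi_{m,\ell}}_n^2$. On the span of
these eigenfunctions, over all $m$, \eqref{eq:norms} gives $\|g\|_n\le C\|g\|_\oplus$. By duality,
$\sum_mp_m^2\le C\|\Delta\|_n^2\le C\delta$. For a large structural constant $C'$, put
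\[
D_m=\big\lceil C'(np_m^2+\log n)+\theta_m^{s_m}\big\rceil .
\]
Then $\sum_mD_m\le Cn\delta\le C\eta D_0$, so $\mu_{m,D_m}\ge2\rho_m$ for small $\eta$. Since
$\epsilon_i=\Delta(x_i)+\eh_i$, the event $\sE_4$ gives
\[
\sqrt{cD_m/n}\le p_m+t_m/\sqrt{\mu_{m,D_m}} .
\]
If $C'$ is large enough, $p_m$ is at most half of the left side. We conclude that
\begin{equation}\label{eq:D}
t_m^2\ge\frac cn\,D_m^{1-1/s_m}>0,\qquad\theta_m\le D_m^{1/s_m},\qquad\sum_mD_m\le Cn\delta .
\end{equation}

\medskip\noindent\emph{Step 4: the leftover norm is small.} Optimality gives $\ip{\eh}{g-\fh}_n\le0$ for every feasible $g$.
Taking $g_m=b_m'u_m/t_m$ and using \eqref{eq:theta}, we get
\begin{equation}\label{eq:normal}
\sum_mt_m(b_m'-b_m)\le0\qquad\text{for all }b'\ge0\text{ with }\psi(b')\le R .
\end{equation}
Let $r^2\ge\delta/\kappa$, so that $N_\psi(r)\le\psi(\fh)\le R$. Let $(r_m,z_m)_m$ be admissible at $r$, and put
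$b_m'=(N_m(r_m)^2+z_m^2)^{1/2}$. Then \eqref{eq:normal} applies to $b'$. With $g_m=\fh_m-h_m(r_m)$,
\begin{align*}
b_m^2-N_m(r_m)^2&=2\theta_m\ip{\eh}{g_m}_n-\hn{g_m}^2\\
&\le2\theta_mq_m\big(\|g_m\|+\sqrt{\nu_m}\,\hn{g_m}\big)-\hn{g_m}^2\ \le\ \theta_mw_m,
\end{align*}
where $w_m:=2q_m\|g_m\|+q_m^2$. Equivalently,
\begin{equation}\label{eq:z}
z_m^2\le b_m'^2-b_m^2+\theta_mw_m .
\end{equation}
Since $\|g\|_\oplus\le3r$, \eqref{eq:q} gives $\sum_mw_m\le C\sqrt\delta\,r$.

Put $\chi_m=t_m(b_m'-b_m)+w_m$. This number is nonnegative. Indeed, if $b_m'<b_m$, then $\theta_m>0$ and
$t_m=b_m/\theta_m$, so \eqref{eq:z} gives $t_m(b_m-b_m')\le(b_m^2-b_m'^2)/\theta_m\le w_m$. By \eqref{eq:normal},
$\sum_m\chi_m\le\sum_mw_m$. Substituting $b_m'\le b_m+\chi_m/t_m$ into \eqref{eq:z} and using \eqref{eq:D}, we obtain
\[
nz_m^2\le n\theta_m(2\chi_m+w_m)+\frac{n\chi_m^2}{t_m^2}
\le CD_m^{1+1/s_m}\Big(1+\frac{n(\chi_m+w_m)}{D_m}\Big)^2 .
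\]
Raise this to the power $s_m/(1+s_m)\le1/2$. The result is $v_m(z_m)\le C(D_m/n+\chi_m+w_m)$. Summing over $m$ gives
$V_n(r)\le C\sqrt\delta\,r$. This is at most $r^2$ when $r^2\ge C_1\delta$ and $C_1$ is large enough.

Finally let $R>0$. Since $t\ne0$, \eqref{eq:normal} forces $\psi(b)=R$ and $\sum_mt_mb_m=R\psi^*(t)$. With
$\lambda=\psi^*(t)/R$, every $g\in\cH^\oplus$ satisfies
\[
\|y-\fh\|_n^2-\|y-g\|_n^2\le2\ip{\eh}{g-\fh}_n\le2\psi^*(t)(\psi(g)-R)\le\lambda(\psi(g)^2-R^2).
\]
So $\fh$ solves \eqref{eq:pen}. \qed

\section{Bounding the Probabilities of $\sE_1,\dots,\sE_5$}\label{app:prob}

\begin{Lemma}\label{lem:events}
For suitable structural constants, $P(\sE_1\cap\dots\cap\sE_4)\ge1-4n^{-2}$.
\end{Lemma}

\begin{proof}
Assumption~\ref{as:emb} and Young's inequality give, for $g\in\cH_m$ and $d>0$,
\begin{equation}\label{eq:sup}
\|g\|_\infty^2\le Cd\,\big(\|g\|^2+d^{-1/s_m}\hn{g}^2\big).
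\end{equation}
So in the Hilbert space $(\cH^\oplus,\|\cdot\|_\rho)$, evaluation at $x$ is represented by a vector $\Phi(x)$ of squared norm
at most $CMD_0=Cc_0n/\log n$. By Assumption~\ref{as:inc}, Proposition~\ref{pr:cov} applies to
$Y_i=\sqrt\kappa\,\Phi(x_i)$. Taking $t=\kappa^2/2$ and $c_0$ small gives $P(\sE_1)\ge1-n^{-2}$. We now condition on inputs for
which $\sE_1$ holds, and apply Proposition~\ref{pr:hw} three times.

For $\sE_2$, fix $m$ and an integer $d_m\in[1,D_0]$. Let $A$ map $\epsilon$ to the vector representing
$g\mapsto\ip{\epsilon}{g}_n$ in $(\cH_m,\|\cdot\|_\nu)$. Then $\|A\|_{\rm HS}^2\le Cd_m/n$ by \eqref{eq:sup}, and
$\|A\|_{\rm op}^2\le C/n$ by \eqref{eq:norms}. So $\|A\epsilon\|_\nu^2\le C(d_m+\log n)/n$, except with probability $n^{-4}$.
There are at most $n^2$ pairs $(m,d_m)$. Rounding a real $d_m$ down changes $\nu_m$ by a factor of at most $2^{1/s_-}$. The
Cauchy--Schwarz inequality over $m$ now gives $\sE_2$.

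For $\sE_3$, consider the $M(n+1)$ fixed functions $g=h_m(j/\sqrt n)-\fs_m$. Except with probability $n^{-2}$, all of them
satisfy $\ip{\epsilon}{g}_n^2\le C\|g\|_n^2\log(n)/n$. Apply \eqref{eq:norms} and the Cauchy--Schwarz inequality over $m$.

For $\sE_4$, let $A=(\varphi_{m,\ell}(x_i)/n)_{\ell\le D,\,i\le n}$. Since $\mu_{m,D}\ge2\rho_m$, the event $\sE_1$ gives
$\|\varphi_{m,\ell}\|_n^2\ge1/4$ for $\ell\le D$, and $\|A\|_{\rm op}^2\le C/n$. So $|A\epsilon|^2\ge\sigma^2D/(16n)$, except with
probability $2e^{-cD}$. The sum of these probabilities over $m$ and $D\ge C\log n$ is at most $n^{-2}$.
\end{proof}

The event $\sE_5$ requires a variance lower bound that is uniform over all kernel weights. For large weights the estimator can be
very sensitive to $\theta$, so we count sign patterns of polynomials instead of discretizing $\theta$. \citet{GJ95} used such
counts to bound VC dimensions.

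\begin{Lemma}\label{lem:weights}
Conditionally on any inputs for which $\sE_1$ holds, $\sE_5$ has probability at least $1-2n^{-2}$.
\end{Lemma}

\begin{proof}
Given $\theta$, put
\[
\Gamma=\max\{1,\max_m\theta_m\rho_m\},\qquad D_m=\#\{\ell:\theta_m\mu_{m,\ell}\ge8\Gamma/\kappa\},\qquad D=\sum_mD_m .
\]
Assumption~\ref{as:spec} gives $D_m+1\ge c(\theta_m/\Gamma)^{s_m}$. If $\Gamma>1$, then $(\theta_m/\Gamma)^{s_m}=D_0$ for some $m$.
In either case, $D+M\ge c\min\{\sum_m\theta_m^{s_m},D_0\}$. It is therefore enough to prove that, for a large structural constant $C'$,
\begin{equation}\label{eq:goal}
n\|f^\theta-\fs\|_\oplus^2\ge cD\qquad\text{for all }\theta\text{ with }D\ge C'\Lambda .
\end{equation}

\noindent\emph{Step 1.} Let $G\subset\cH^\oplus$ be spanned by the $\varphi_{m,\ell}$ with $\ell\le D_m$, and identify
$(G,\|\cdot\|_\oplus)$ with $\R^D$. Let $A_\theta:\R^n\to G$ map $y$ to the orthogonal projection of $f^\theta$ onto $G$. Let
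$Q:G\to\R^n$ be evaluation at the inputs. The eigenvalues involved satisfy $\mu_{m,\ell}\ge\rho_m$, so
$\|Q\|_{\rm op}\le C\sqrt n$ by \eqref{eq:norms}.

Take $g\in G$, and let $F$ be the estimator $f^\theta$ computed from the noiseless data $Qg$. Expanding the quadratic objective
around its minimizer $F$ and evaluating it at $g$ gives
\[
\|F-g\|_n^2+\sum_{m:\,\theta_m>0}\frac{\hn{F_m-g_m}^2}{\theta_m}
\le\sum_{m:\,\theta_m>0}\frac{\hn{g_m}^2}{\theta_m}\le\frac{\kappa}{8\Gamma}\|g\|_\oplus^2 .
\]
Since $\rho_m\le\Gamma/\theta_m$, \eqref{eq:norms} yields $\|F-g\|_\oplus\le\|g\|_\oplus/2$. Thus
$\|A_\theta Q-I\|_{\rm op}\le1/2$. It follows that $A_\theta$ has rank $D\le n$, and that its $D$ singular values are at least
$c/\sqrt n$.

The projection of $f^\theta-\fs$ onto $G$ has the form $A_\theta\epsilon-o_\theta$, where $o_\theta$ does not depend on $\epsilon$.
Let $A_\theta^+=A_\theta^\top(A_\theta A_\theta^\top)^{-1}$, $P_\theta=A_\theta^+A_\theta$ and $w_\theta=A_\theta^+o_\theta$. Then
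$P_\theta$ is an orthogonal projection of rank $D$ in $\R^n$, and
\begin{equation}\label{eq:Pw}
\sqrt n\,\|f^\theta-\fs\|_\oplus\ge c\,|P_\theta\epsilon-w_\theta| .
\end{equation}

\noindent\emph{Step 2.} Except with probability $n^{-2}$, we have $|\epsilon|\le n/2$. Then \eqref{eq:goal} follows from
\eqref{eq:Pw} whenever $|w_\theta|>n$. Fix one of the at most $n^{2M}$ vectors $(D_m)_m$ with $C'\Lambda\le D\le n$. Let $\Theta$ be
the set of $\theta$ that give this vector and satisfy $|w_\theta|\le n$.

By \eqref{eq:ridge}, multiplying $A_\theta$ and $o_\theta$ by $\det(I+\sum_m\theta_m\mathbf K_m)$ gives a matrix $B_\theta$ and a vector
whose entries are polynomials in $\theta$ of degree at most $n$. This common factor does not change $P_\theta$ or $w_\theta$. By
Cramer's rule, each entry of $P_\theta$ and $w_\theta$ is a ratio of polynomials of degree at most $2n^2$, with denominator
$\det(B_\theta B_\theta^\top)>0$ on $\Theta$.

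Compare each of these $n^2+n$ entries with each multiple of $n^{-3}$ in $[-n,n]$. The outcomes are the signs of at most $n^7$
polynomials of degree at most $2n^2$. By Proposition~\ref{pr:warren}, they split $\Theta$ into at most $n^{10M}$ classes. Within a
class, each entry varies by at most $n^{-3}$, so $P_\theta\epsilon-w_\theta$ varies by at most $1/n$.

Choose one representative from each class. This choice does not involve $\epsilon$. By Proposition~\ref{pr:hw}, all
representatives, for all vectors $(D_m)_m$, satisfy $|P_\theta\epsilon-w_\theta|\ge\sigma\sqrt D/2$, except with probability
$2n^{12M}e^{-cC'\Lambda}$. This is at most $n^{-2}$ if $C'$ is large. Since $n\ge C_0$, every $\theta\in\Theta$ then satisfies
$|P_\theta\epsilon-w_\theta|\ge\sigma\sqrt D/4$, and \eqref{eq:Pw} gives \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorem \ref{th:profile} and Corollary \ref{cor:both}}\label{app:profile}

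\begin{proof}[Proof of Theorem~\ref{th:profile}]
Let $W=W_n(\psi(a))$. It has order $n^{-1/(1+s_1)}$, so any fixed positive multiple of $W$ lies in $[\delta_-,\delta_+]$ for large $n$.
Admissible families have $\psi(z)\le\psi(a)$. Hence $V_n\le W$, and Theorem~\ref{th:main}(i) gives the upper bound.

For the lower bound, take $(r_m)_m$ attaining $N_\psi(2r)$ in \eqref{eq:adm}. The triangle inequality gives
\begin{equation}\label{eq:slack}
V_n(r)\ge W_n\big(N_\psi(r)-N_\psi(2r)\big).
\end{equation}
The function $W_n$ is nondecreasing and concave with $W_n(0)=0$, hence subadditive.

By perturbing a norming functional of $a$, choose $w$ that is positive on $\cA$, vanishes on $\cI$, and satisfies $\psi^*(w)\le1$ and
$\sum_mw_ma_m\ge\frac34\psi(a)$. Put $\tau=W/(4\psi(a))$. The ratio of two consecutive eigenvalues is bounded by a structural constant
$C_2\ge1$. So for large $n$ and each $m\in\cA$, the kernel $k_m$ has an eigenpair $(\mu_m,\varphi_m)$ with
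\[
\frac{\tau w_m}{C_2a_m}\le\mu_m\le\frac{\tau w_m}{a_m}.
\]
Let $\fs_m=a_m\sqrt{\mu_m}\,\varphi_m$ on $\cA$, so that $N_m(r)=(a_m-r/\sqrt{\mu_m})_+$. We have
$\|\fs\|_\oplus^2\le\tau\psi(a)=W/4$, so $N_\psi(r)=0$ when $r^2\ge W/4$. On the other hand,
\[
N_\psi(r)\ge\sum_mw_ma_m-r\Big(\sum_{m\in\cA}\frac{w_m^2}{\mu_m}\Big)^{1/2}
\ge\psi(a)\Big(\frac34-2r\sqrt{\frac{C_2}W}\Big),
\]
so $N_\psi(r_0)\ge\psi(a)/2$ for $r_0^2=W/(64C_2)$.

Suppose that $\Err(\psi)<r_0^2/C_1$ on the event of Theorem~\ref{th:main}. Then $V_n(r)\le r^2$ for all $r\ge r_0$. Let $\bar r$ be the
first of the radii $r_0,2r_0,4r_0,\dots$ with $\bar r^2\ge W/4$. Summing \eqref{eq:slack} over the earlier radii gives
\begin{equation}\label{eq:contra}
W_n\big(N_\psi(r_0)-N_\psi(\bar r)\big)\le\frac43\cdot\frac W4=\frac W3 .
\end{equation}
The left side is at least $W_n(\psi(a)/2)\ge W/2$, which is a contradiction.
\end{proof}

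\begin{proof}[Proof of Corollary~\ref{cor:both}]
Carry out the construction above for $\psi=\ell_1$ and the profile $(0,1,\dots,1)$, so that $W=W_n(M-1)\ge v_1(M)/2$. Then replace
the first component by $f_1^\sharp$. This increases $N_{\ell_1}(r)$ by an amount between $1-r/\sqrt{\mu_{1,1}}$ and $1$. For large $n$
we therefore still have $N_{\ell_1}(r_0)-N_{\ell_1}(\bar r)\ge\frac25(M-1)$. The left side of \eqref{eq:contra} is then at least
$2W/5$, so the same contradiction gives $\Err(\ell_1)\ge cW$.

For $\ell_\infty$, admissibility gives $z_m\le1$ for all $m$, and $z_1^2\le1-N_1(2r)^2\le Cr$. Hence
\[
V_n(r)\le\frac1n(Cnr)^{\frac s{1+s}}+\sum_{m\ge2}n^{-\frac1{1+s_m}} .
\]
For large $n$, this is at most $r^2$ when $r^2$ is a large structural multiple of $n^{-2/(2+s)}$. Apply Theorem~\ref{th:main}(i).
\end{proof}

\section{Proofs for a Fixed Problem}\label{app:fixed}

In this appendix the problem is fixed, $r$ is small, $n$ is large, and we work on the event of Theorem~\ref{th:main}. Thus $\delta_-$
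has order $\log(n)/n$ and $\delta_+$ has order $1/\log n$. We repeatedly use
\begin{equation}\label{eq:VZ}
\max_jv_j(Z_j(r))\le V_n(r)\le\sum_jv_j(Z_j(r)),\qquad
\frac{v_j(z)}{r^2}=\Big(\frac{z^2}{r^2(nr^2)^{1/s_j}}\Big)^{\frac{s_j}{1+s_j}},
\end{equation}
and the inequality $v_j(kz)\le kv_j(z)$ for $k\ge1$.

\subsection{Technical Lemmas}

Put $U_m(r)=a_m-N_m(r)$, $\omega_m(r)=N_m(r)-N_m(2r)$ and $\omega=\sum_m\omega_m$.

\begin{Lemma}\label{lem:source}
For $m\in\cA$, we have $\omega_m(r)\ge r/K$ and $\ord\omega_m=\ord U_m=2-2/\beta_m$. If $\fs_M=f^\flat$, then
$\omega_M(r)\ge1/(K\log^2(1/r))$.
\end{Lemma}

\begin{proof}
We drop the index $m$ from $\fs_m$, $\mu_{m,\ell}$, $a_m$, $N_m$ and $\cH_m$. The function $N$ is convex and vanishes at $\|\fs\|$. So
$\omega_m(r)\ge rN(r)/\|\fs\|\ge r/K$. Since $\omega_m(r)\le U_m(2r)$ and $U_m(r)=\sum_{k\ge1}\omega_m(2^{-k}r)$, the two orders are
equal. Both are at most $1$.

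Suppose $\sum_\ell(\fs_\ell)^2\mu_\ell^{-t}<\infty$ for some $t\in(1,2]$, and let $g=\fs-h_m(r)$. The Cauchy--Schwarz and H\"older
inequalities give
\[
a^2-N(r)^2=2\ip{\fs}{g}_\cH-\|g\|_\cH^2\le Kr^{t-1}\|g\|_\cH^{2-t}-\|g\|_\cH^2=O(r^{2-2/t}).
\]
Thus $\ord U_m\ge2-2/\beta_m$.

For the converse, let $g_\lambda$ minimize $\|g-\fs\|^2+\lambda\|g\|_\cH^2$, and put
\[
B(\lambda)=\|g_\lambda-\fs\|^2=\sum_\ell\Big(\frac{\lambda}{\lambda+\mu_\ell}\Big)^2(\fs_\ell)^2 .
\]
This function is continuous and increasing, and
$\frac14\sum_{\ell:\,\mu_\ell\le\lambda}(\fs_\ell)^2\le B(\lambda)\le\lambda a^2$. If $4r^2=B(\lambda)$, comparing $g_\lambda$ with $h_m(r)$
gives $4r^2+\lambda N(2r)^2\le r^2+\lambda N(r)^2$. Hence
\begin{equation}\label{eq:B}
2a\,\omega_m(r)\ge N(r)^2-N(2r)^2\ge\frac{3B(\lambda)}{4\lambda}.
\end{equation}
If $\omega_m(r)=O(r^{2-2/t})$ with $t\in(1,2]$, then \eqref{eq:B} gives $B(\lambda)=O(\lambda^t)$. Summing over dyadic ranges of
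eigenvalues, we get $\sum_\ell(\fs_\ell)^2\mu_\ell^{-t'}<\infty$ for all $t'<t$. So $\beta_m\ge t$, which proves the formula for the order.

For $f^\flat$, the indices between $\ell_0=\lceil(c_2/\lambda)^{s_M}\rceil$ and $2\ell_0$ give
$B(\lambda)\ge\lambda/(K\log^2(1/\lambda))$. Since $\lambda\ge B(\lambda)=4r^2$, the last claim follows from \eqref{eq:B}.
\end{proof}

\begin{Lemma}\label{lem:Z}
The following hold for all small $r$.
\begin{enumerate}
\item[(a)] For every $\psi$ and every $j\in\cA$, $Z_j(r)^2\ge\frac12a_j\omega_j(r)$. The range of $r$ does not depend on $\psi$.
\item[(b)] Suppose $\psi(a-a_m\be_m)<\psi(a)$ for all $m\in\cA$. Then $Z_j(r)^2\ge\omega(r)/K$ for $j\in\cA$, and
$Z_j(r)\ge\omega(r)/K$ for $j\in\cI$.
\item[(c)] If $\psi$ is symmetric, then $Z_j(r)\ge\omega(r)/M$ for $j\in\cI$.
\item[(d)] If $\psi=\ell_1$ and $k\ge\sqrt M$, then $Z_j(kr)^2\le4k\|a\|_1\omega(r)$ for all $j$, and $Z_j(kr)\le2k\omega(r)$ for $j\in\cI$.
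\end{enumerate}
The hypothesis of (b) holds if $\psi$ is strictly monotone or if $|\cA|=1$.
\end{Lemma}

\begin{proof}
Take $r$ so small that $N_m(2r)\ge a_m/2$ for all $m$. Let $(r_m)_m$ attain $N_\psi(r)$, and put $b_m=N_m(r_m)$. Fix $m\in\cA$ and
increase $r_m$ by $r$. The new radii satisfy the first condition in \eqref{eq:adm}. The vector $b$ becomes $b-d_m\be_m$, where
\[
b_m\ge d_m:=N_m(r_m)-N_m(r_m+r)\ge\omega_m(r),
\]
because $N_m$ is convex and $r_m\le r$. We spend the saving in three different ways.

For (a), take $m=j$ and restore the $j$-th coordinate. This gives $z_j^2=b_j^2-(b_j-d_j)^2\ge b_jd_j$.

For (b) and (c), choose $m\in\cA$ with $\omega_m(r)\ge\omega(r)/M$. In (b), convexity gives
\[
\psi(b)-\psi(b-d_m\be_m)\ge\frac{d_m}{b_m}\big(\psi(b)-\psi(b-b_m\be_m)\big)\ge\frac{d_m}K,
\]
since $b\to a$ as $r\to0$. So any coordinate $j$ may then be raised by $d_m/(K\psi(\be_j))$. That coordinate starts from at least
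$a_j/2$ if $j\in\cA$, and from $0$ if $j\in\cI$. This gives the two bounds.

In (c), $b_j=0$, so $b-d_m\be_m+d_m\be_j$ is a convex combination of $b$ and the vector obtained from $b$ by exchanging
coordinates $m$ and $j$. Hence $z_j=d_m$ is admissible.

For (d), note that $N_{\ell_1}(kr)\le\sum_mN_m(r)$. A family admissible at $kr$ therefore satisfies
\[
\sqrt{N_j(r_j)^2+z_j^2}-N_j(r_j)\le\sum_m\big(N_m(r)-N_m(2kr)\big)\le2k\omega(r),
\]
where the last step uses convexity. For $j\in\cI$ the left side is $z_j$. For general $j$, multiply by
$\sqrt{N_j(r_j)^2+z_j^2}+N_j(r_j)\le2\|a\|_1$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:exp} and Corollary \ref{cor:lp}}

Lemmas~\ref{lem:source} and~\ref{lem:Z}(a) give, for every $\psi$,
\begin{equation}\label{eq:active}
\ord Z_j\le1-1/\beta_j\qquad(j\in\cA).
\end{equation}
Hence $s_\psi\ge\max_{j\in\cA}s_j/\beta_j>0$.

Let $0<\gamma<1/(1+s_\psi)$ and $r^2=n^{-\gamma}$. Then $r^2(nr^2)^{1/s_j}=r^{2\zeta_j}$, where
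$\zeta_j:=1-(1/\gamma-1)/s_j<\ord Z_j$. By \eqref{eq:VZ}, $V_n(r)=o(r^2)$. So $\Err(\psi)\le C_1n^{-\gamma}$ by
Theorem~\ref{th:main}(i), and $\gamma(\psi)\ge1/(1+s_\psi)$.

Conversely, suppose $P(\Err(\psi)\le n^{-\gamma})\to1$ for some $\gamma\in(0,1)$. For all large $n$, Theorem~\ref{th:main}(ii) yields the
deterministic statement that $V_n(r)\le r^2$ whenever $r^2\ge2C_1n^{-\gamma}$. Given a small $r$, take
$n=\lceil(2C_1/r^2)^{1/\gamma}\rceil$. Then \eqref{eq:VZ} gives $Z_j(r)=O(r^{\zeta_j})$ for every $j$, with $\zeta_j$ defined as above. So
$s_\psi\le1/\gamma-1$. This proves Lemma~\ref{lem:exp}.

Now let $\psi=\ell_p$ with $p<\infty$, and put $U=\sum_mU_m$. Then $\ord U=\ord\omega=2-2/\beta$. Admissibility implies
\[
(N_j(r_j)^2+z_j^2)^{p/2}-N_j(r_j)^p\le\sum_m\big(a_m^p-N_m(2r)^p\big)\le KU(2r).
\]
So $Z_j(r)^2\le KU(2r)$ on $\cA$, and $Z_j(r)^p\le KU(2r)$ on $\cI$. On $\cA$, Lemma~\ref{lem:Z}(b) gives a lower bound of the same order. On
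$\cI$, the construction in the proof of that lemma allows $z_j^p=b_m^p-(b_m-d_m)^p\ge\omega(r)/K$. Thus $\ord Z_j$ equals $1-1/\beta$ on $\cA$
and $(2-2/\beta)/p$ on $\cI$.

Let $\psi=\ell_\infty$. For $j\in T$ we have $Z_j(r)^2\le a_j^2-N_j(2r)^2\le2a_jU_j(2r)$, so equality holds in \eqref{eq:active}. For
$j\notin T$ we have $Z_j(r)^2\ge N_\psi(r)^2-a_j^2$, which has a positive limit. So $\ord Z_j=0$. This proves Corollary~\ref{cor:lp}. \qed

\subsection{Proofs of Theorems \ref{th:hom} and \ref{th:strict}}

We mark the norm by a superscript. In both cases there is a constant $K_0$ such that
\begin{equation}\label{eq:compare}
V_n^{\ell_1}(kr)\le K_0\,k\,V_n^\psi(r)\qquad\text{for all }n,\text{ all }k\ge\sqrt M\text{ and all small }r .
\end{equation}
If $\psi$ is strictly monotone, parts (b) and (d) of Lemma~\ref{lem:Z} give $Z_j^{\ell_1}(kr)\le KkZ_j^\psi(r)$ for each $j$. Then
\eqref{eq:compare} follows from \eqref{eq:VZ}. For arbitrary $\psi$, parts (a) and (d) give
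$\max_jZ_j^{\ell_1}(kr)\le Kk\max_jZ_j^\psi(r)$, uniformly in $\psi$. In the homogeneous setting all $v_j$ coincide, so
\eqref{eq:compare} holds uniformly in $\psi$.

Let $\delta=2\Err(\psi)$. Theorem~\ref{th:main}(i) and the boundedness of $Z_j^{\ell_1}$ give $\Err(\ell_1)=o(n^{-1/2})$. So we may assume
$\delta\le n^{-1/2}$. We also have $\delta\ge\delta_-$. Otherwise Theorem~\ref{th:main}(ii) would give $V_n^\psi(r)\le r^2$ at $r^2=C_1\delta_-$.
This is impossible, because Lemmas~\ref{lem:source} and~\ref{lem:Z}(a) give $V_n^\psi(r)\ge v_j(\sqrt{r/K})$ for $j\in\cA$, uniformly in $\psi$,
and this exceeds $\log(n)/n$ by a power of $n$.

Theorem~\ref{th:main}(ii) now gives $V_n^\psi(r)\le r^2$ at $r^2=C_1\delta$. With $k=\max\{K_0,\sqrt M\}$, \eqref{eq:compare} yields
$V_n^{\ell_1}(kr)\le(kr)^2$. By Theorem~\ref{th:main}(i), $\Err(\ell_1)\le2C_1^2k^2\,\Err(\psi)$. \qed

\subsection{Proof of Theorem \ref{th:sep}}

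In (i) and (ii) the norm in question satisfies $N_\psi(r)\le\psi(a)=1$, so $Z_M(r)\le1$. If $\fs_j=f_j^\sharp$, then $N_j(2r)\ge1-Kr$, and
hence $Z_j(r)^2\le1-N_j(2r)^2\le Kr$. In (ii), each $j\le M-2$ satisfies $Z_j(r)\le1-N_{M-1}(2r)\le Kr$.

By \eqref{eq:VZ}, the inequality $v_j(Z_j(r))\le r^2/M$ therefore holds as soon as
\[
r^2\ge Kn^{-\frac1{1+s_M}}\ \ (j=M),\qquad
r^2\ge Kn^{-\frac1{1+s_j/2}}\ \ (\fs_j=f_j^\sharp),\qquad
r^2\ge\frac Kn\ \ (\fs_j=0).
\]
Theorem~\ref{th:main}(i) gives both upper bounds.

For $\ell_1$ and either target, Lemmas~\ref{lem:source} and~\ref{lem:Z}(b) give $Z_1(r)\ge1/(K\log^2(1/r))$, whether or not $1\in\cA$. So
\[
V_n(r)\ge\frac{n^{-1/(1+s_1)}}{K\log^2(1/r)} .
\]
This exceeds $r^2$ when $r^2$ is a sufficiently small fixed multiple of $n^{-1/(1+s_1)}/\log^2n$. By Theorem~\ref{th:main}(ii),
$\Err(\ell_1)\ge r^2/C_1$. \qed

\subsection{Proof of Theorem \ref{th:opt}}

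By Lemma~\ref{lem:exp}, it suffices to show that $\psi_a$ maximizes $\ord Z_j$ for every $j$. Put
$U_\wedge(r)=\min_{m\in\cA}U_m(r)/a_m$. For $\psi_a$ we have $N_{\psi_a}(r)\le1$, so
\[
Z_j(r)^2\le2a_jU_j(2r)\quad(j\in\cA),\qquad Z_j(r)\le U_\wedge(2r)\quad(j\in\cI).
\]
On $\cA$, this gives equality in \eqref{eq:active}. On $\cI$, it gives $\ord Z_j\ge\ord U_\wedge$.

Now let $\psi$ be arbitrary and $j\in\cI$. The triangle inequality and monotonicity give
\[
Z_j(r)\ge\frac{N_\psi(r)-N_\psi(2r)}{\psi(\be_j)},\qquad
N_\psi(\sqrt M\,r)\le\psi\big((N_m(r))_m\big)\le\psi(a)\big(1-U_\wedge(r)\big).
\]
By dyadic summation, $N_\psi(r)-N_\psi(2r)$ has the same order as $\psi(a)-N_\psi(r)$. Hence $\ord Z_j\le\ord U_\wedge$. \qed

\subsection{Proof of Theorem \ref{th:gain}}

Theorem~\ref{th:sep} shows that both maxima are at least the stated values. For the reverse inequalities, we use the fact that
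\begin{equation}\label{eq:mono}
\frac1{1+us}-\frac1{1+us'}\le\frac1{1+s}-\frac1{1+s'}\qquad(0<s\le s'<1,\ 0<u\le1).
\end{equation}
Indeed, the derivative of the left side in $u$ is a nonnegative multiple of $1-u^2ss'$.

Fix $\fs\ne0$ and $\psi$ with $\gamma(\psi)>\gamma(\ell_1)$, and put $u=1/\beta\in[1/2,1]$. By Corollary~\ref{cor:lp},
\[
s_{\ell_1}=\max\{uS_\cA,\ (2u-1)S_\cI\}\le us_1 .
\]
The same corollary gives $s_\psi\ge s_m/\beta_m$ for all $m\in\cA$. Applying this to an index with $\beta_m=\beta$ and to an index with
$s_m=S_\cA$, we get
\begin{equation}\label{eq:lowers}
s_\psi\ge\max\{us_M,\ S_\cA/2\}\ge u\max\{s_M,\ S_\cA/2\}.
\end{equation}
If $|\cA|=1$, then Lemma~\ref{lem:Z}(b) and $\ord\omega=2-2u$ give $s_\psi\ge s_{\ell_1}$, contrary to our choice. So $|\cA|\ge2$, and
therefore $S_\cA\ge s_{M-1}$. Now \eqref{eq:lowers} gives $s_\psi\ge us_{\rm all}$, and \eqref{eq:mono} proves the first formula.

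Suppose in addition that $\psi$ is symmetric. Lemma~\ref{lem:Z}(c) gives $s_\psi\ge(2u-1)S_\cI$. Since $s_\psi<s_{\ell_1}$, we must have
$s_{\ell_1}=uS_\cA$. By \eqref{eq:lowers} and \eqref{eq:mono},
\[
\gamma(\psi)-\gamma(\ell_1)\le\frac1{1+\max\{s_M,S_\cA/2\}}-\frac1{1+S_\cA}
=\min\Big\{\frac1{1+s_M}-\frac1{1+S_\cA},\ \frac{S_\cA}{(1+S_\cA)(2+S_\cA)}\Big\}.
\]
Both entries of the minimum increase with $S_\cA\in(0,1)$. Replacing $S_\cA$ by $s_1$ proves the second formula. \qed

\end{document}
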